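\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\sn}[1]{[\![\,#1\,]\!]}

\title{Gradient Noise Turns Data Reweighting \\ into Optimal Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Warm-started bilevel methods for data reweighting tend to return sparse weights.
This has been attributed to weights that move too fast relative to the model, which suggests a small outer learning rate as the cure.
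We show that this cure fails when the model is trained with stochastic gradients.
Even if the ratio of the outer step $\eta_k$ to the inner step $\rho_k$ goes to zero, a run that reaches a global solution keeps dense weights if $\sum_k\eta_k\rho_k<\infty$, and otherwise collapses onto at most $p(p+3)/2$ samples, where $p$ is the number of parameters.
The usual $k^{-1/2}$ schedule is on the collapsing side.
For two standard noise models, we prove that the weights converge to an optimal experimental design, which depends neither on the initialization nor on the step sizes.
In Gaussian linear regression with polynomially many samples and no distribution shift, this design uses only about $p^{3/2}$ of them, while the exact bilevel method keeps nearly uniform weights.
\end{abstract}

\section{Introduction}
Large training sets are seldom drawn from the distribution on which a model is meant to perform well.
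\emph{Data reweighting}~\cite{ren} addresses this mismatch by learning one weight per training sample, with the help of a small trusted test set.
The weights solve a bilevel problem~\cite{franceschi}.
They are also of interest in their own right, since one hopes to read from them which samples are useful and which are corrupted.
At scale, the problem is solved with a \emph{warm start}: the model and the weights are updated together, and the updates of the model are stochastic~\cite{hong,soba}.

Ivanova and Ablin~\cite{ivanova} observed that warm-started reweighting tends to produce very sparse weights, and studied two limits of the noiseless dynamics.
Weights that are much faster than the model generically have equilibria with at most $p$ non-zero entries.
Weights that are much slower follow the exact bilevel flow over finite horizons.
They therefore recommend a small outer learning rate.
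They also remark that sparse solutions seem to attract the algorithm in practice, and suggest reading this as an implicit bias.
This leaves two questions.
Does a small outer learning rate really prevent sparsity?
And which of the many solutions of the bilevel problem does the algorithm select?

We study both questions for the stochastic algorithm, in discrete time and over an infinite horizon.
Once the bilevel problem is solved, the parameters keep fluctuating around the optimum.
The hypergradient turns the variance of these fluctuations into a drift of the weights along the set of solutions.
This drift has no rest point with a large support, and a small outer learning rate only slows it down.
It selects samples for their curvature, so it can hand all the weight to outliers while the test loss converges to its minimum.

\textbf{Contributions and paper organization}~
In Section~\ref{sec:problem}, we describe the algorithm and give conditions under which it reaches a global solution.
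In Section~\ref{sec:dynamics}, we derive the \textbf{slow dynamics of the weights} (Theorem~\ref{thm:slow}).
We deduce a \textbf{sharp threshold for collapse}, set by the product of the step sizes (Theorem~\ref{thm:threshold}), and we \textbf{identify the limit as an optimal design} (Theorem~\ref{thm:design}).
In Section~\ref{sec:cases}, we show that \textbf{about $p^{3/2}$ samples survive} in high-dimensional regression (Theorem~\ref{thm:gauss}), and we describe a correction that prevents the collapse when the test loss is a mixture of the training losses.
All proofs are in Appendix~\ref{app:proofs}.

\textbf{Notation:}
The simplex of $\R^n$ is $\Delta_n$, and $w_{(i)}$ is the $i$-th largest entry of $w$.
We write $\softmax(z)_i=e^{z_i}/\sum_je^{z_j}$, $P(w)=\mathrm{diag}(w)-ww^T$ and $\KL(w'\|w)=\sum_iw_i'\log(w_i'/w_i)$.
The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\langle A,X\rangle=\tr(A^TX)$.
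Derivatives of $G$ are taken in $\theta$.
The positive constants $c,C$ may change from line to line.

\section{Data reweighting as a stochastic bilevel problem}
\label{sec:problem}
Each of the $n$ training samples has a loss $\ell_i:\R^p\to\R$, and $F:\R^p\to\R$ is the test loss.
Data reweighting is the problem
\begin{equation}
\label{eq:bilevel}
\min_{w\in\Delta_n}h(w):=F(\theta^*(w)),\qquad \theta^*(w)=\arg\min_\theta G(\theta,w),
\end{equation}
where $G(\theta,w)=\sum_iw_i\ell_i(\theta)$.

\subsection{A polytope of global solutions}
Let $\hat\theta$ be the minimizer of $F$, and let
\[
g_i=\nabla\ell_i(\hat\theta),\qquad A_i=\nabla^2\ell_i(\hat\theta),\qquad B=\nabla^2F(\hat\theta).
\]
We set $g(w)=\sum_iw_ig_i$ and $H(w)=\sum_iw_iA_i$, and we let $\Gamma\in\R^{n\times p}$ have rows $g_i^T$.
The weights for which $\theta^*(w)=\hat\theta$ form the polytope
\[
\W=\{w\in\Delta_n\mid g(w)=0\}.
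\]
The following two assumptions hold throughout the paper.

\begin{assumption}[Convexity]
\label{ass:convex}
The $\ell_i$ are convex, $F$ is strongly convex, and all are $C^3$.
The set $\W$ is non-empty, and $G(\cdot,w)$ is strongly convex for every $w\in\W$.
\end{assumption}

Thus $\W$ is the set of global solutions of~\eqref{eq:bilevel}.
The pairs $(g_i,A_i)$ consist of a vector and a symmetric matrix, so they lie in a space of dimension
\[
D=p(p+3)/2 .
\]

\begin{assumption}[General position]
\label{ass:generic}
We have $n>p$, any $p$ of the $g_i$ are linearly independent, and any $\min(n,D+1)$ of the pairs $(g_i,A_i)$ are affinely independent.
\end{assumption}

For least squares and logistic regression, with or without a ridge penalty, the determinants involved are non-zero analytic functions of the training features and real labels.
Assumption~\ref{ass:generic} then holds almost surely if $n>p$ and these data have a density and are independent of $F$.
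It implies that every point of $\W$ has at least $p+1$ non-zero entries.
In particular, the equilibria with at most $p$ entries found in~\cite{ivanova} lie outside $\W$, and the mechanism below is a different one.

\subsection{The stochastic warm-started algorithm}
The hypergradient is $\nabla h(w)_i=-\langle\nabla\ell_i(\theta^*(w)),v^*(w)\rangle$, where $v^*(w)$ is the value of $[\nabla^2G]^{-1}\nabla F$ at $(\theta^*(w),w)$.
The \emph{exact bilevel flow} is $\dot w=-P(w)\nabla h(w)$.
Algorithm~\ref{alg} replaces $\theta^*$ and $v^*$ by running estimates.
Option I is the algorithm of~\cite{ivanova} with stochastic gradients.
Option II is SOBA~\cite{soba} with a mirror step on the weights.

\begin{algorithm}[ht]
\caption{Stochastic warm-started reweighting}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $\theta^0,v^0\in\R^p$, $w^0=\softmax(z^0)$, step sizes $\rho_k$ and $\eta_k$.
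\FOR{$k=0,1,\dots$}
\STATE Option I: set $v^k=[\nabla^2G(\theta^k,w^k)]^{-1}\nabla F(\theta^k)$
\STATE Option II: update $v^{k+1}=v^k-\rho_k\big(\nabla^2G(\theta^k,w^k)v^k-\nabla F(\theta^k)+\zeta^k\big)$
\STATE Update $\theta^{k+1}=\theta^k-\rho_k\big(\nabla G(\theta^k,w^k)+\xi^k\big)$
\STATE Update $z^{k+1}=z^k+\eta_k(\psi^k+\chi^k)$, where $\psi^k_i=\langle\nabla\ell_i(\theta^k),v^k\rangle$
\STATE Set $w^{k+1}=\softmax(z^{k+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We write $\mathbb{E}_k$ for the expectation given the past, and set $\zeta^k=0$ in Option I.

\begin{assumption}[Noise]
\label{ass:noise}
The noises $\xi^k,\zeta^k,\chi^k$ have conditional mean zero.
On each compact set of values of $(\theta^k,v^k)$, we have $\|\xi^k\|+\|\zeta^k\|\le C$, $\|\chi^k\|\le C\|v^k\|$, and
\[
\big\|\mathbb{E}_k[\xi^k(\xi^k)^T]-N(w^k)\big\|+\big\|\mathbb{E}_k[\zeta^k(\xi^k)^T]\big\|\le C\big(\|\theta^k-\hat\theta\|+\|v^k\|\big),
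\]
where $N$ is continuous on $\Delta_n$ and $N(w)\ne0$ for all $w\in\W$.
\end{assumption}

This covers \emph{plain SGD}, which draws an index $i$ from $w^k$ and uses $\nabla\ell_i(\theta^k)$. Then $N(w)=\sum_iw_ig_ig_i^T$ on $\W$.
It also covers the sampling of~\cite{soba}, in which all updates share a uniform training index and an independent test index. Then $N(w)=n\sum_iw_i^2g_ig_i^T$ on $\W$.

Except in Propositions~\ref{prop:constant} and~\ref{prop:center}, we work under Assumption~\ref{ass:noise} with step sizes
\[
\rho_k=\rho_0(k+1)^{-a},\qquad \eta_k=\eta_0(k+1)^{-b},\qquad 0<a\le b\le1 .
\]
The ratio $r_k=\eta_k/\rho_k$ is non-increasing. Its limit $r$ is $0$ if $a<b$, and $\eta_0/\rho_0$ if $a=b$.
We also define
\[
\gamma_k=\eta_k\rho_k,\qquad s_k=\sum_{j<k}\gamma_j ,
\]
so that $s_k\to\infty$ if and only if $a+b\le1$.
We are interested in the runs on which the optimization goes as well as it can.

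\begin{definition}
A run is \emph{successful} if $\theta^k\to\hat\theta$, $v^k\to0$ and $\mathrm{dist}(w^k,\W)\to0$.
\end{definition}

Success follows from a version of the variational coherence condition of~\cite{zhou17}.

\begin{proposition}
\label{prop:success}
Let $w^\circ\in\W$ and $\KL(w^\circ\|w^0)<K\le\infty$. Assume that
\begin{equation}
\label{eq:coherence}
\langle\nabla h(w),w-w^\circ\rangle\ge c\|\theta^*(w)-\hat\theta\|^2\quad\text{whenever }\KL(w^\circ\|w)\le K .
\end{equation}
\begin{enumerate}
\item[(i)] If $K<\infty$, the probability of success goes to $1$ as $\rho_0$ and $\eta_0/\rho_0$ go to $0$.
\item[(ii)] If $K=\infty$, each $\ell_i$ is strongly convex and $(\theta^k,v^k)$ stays in a fixed ball, then the run is almost surely successful when $r$ is small enough.
\end{enumerate}
\end{proposition}

The left side of~\eqref{eq:coherence} equals $\langle\nabla G(\theta^*(w),w^\circ),v^*(w)\rangle$.
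The condition therefore holds at every $w^\circ\in\W$ for $K$ small enough.
For strongly convex $\ell_i$, it holds with $K=\infty$ when $F=G(\cdot,w^\circ)$, which is the importance sampling scenario of~\cite{ivanova}.
If the $\ell_i$ are also $L$-smooth and $\rho_0\le1/L$, plain SGD with Option I stays in a fixed ball.

\subsection{A toy example}
Take $p=1$ and $\ell_i(\theta)=\frac12(x_i\theta-y_i)^2$.
Samples $3,\dots,n$ are clean, and $F$ is their average loss.
Samples $1$ and $2$ are outliers, with $|x_1|=|x_2|>\max_{i\ge3}|x_i|$ and $g_1<0<g_2$.
We start from uniform weights.

Exact bilevel mirror descent with a small step never gives the outliers a total weight above $2/n$ (Proposition~\ref{prop:center}).
Now run Option I with plain SGD, $\rho_0\le1/x_1^2$, $a<b$ and $a+b\le1$.
The ratio of the steps goes to $0$, and the run is almost surely successful by Proposition~\ref{prop:success}.
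Yet, however small $\eta_0$ and however large $n$ are,
\[
w_1^k+w_2^k\to1\quad\text{almost surely.}
\]
Indeed, Theorem~\ref{thm:design}(i) shows that every limit point maximizes $\sum_iw_ix_i^2$ over $\W$.
The algorithm discards all the clean samples, and fits $\hat\theta$ by balancing one outlier against the other.

\section{A Slow Dynamical System on the Set of Solutions}
\label{sec:dynamics}

\subsection{A mirror flow driven by the noise}
Let $u=\theta-\hat\theta$. Near a solution, the update direction of the weights is
\[
\psi_i=\langle g_i,v\rangle+\langle A_i,vu^T\rangle+O(\|u\|^2\|v\|).
\]
The first term moves $z$ within the range of $\Gamma$, and is what keeps $w$ close to $\W$.
The second term is smaller, but it does not average to zero, because $u$ and $v$ are driven by the same noise.
Its average turns out to be $\rho_k\langle A_i,X(w)\rangle$, for the following matrix $X$.

\begin{definition}
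For $w$ near $\W$, write $H=H(w)$ and let $\Sigma$ solve $H\Sigma+\Sigma H=N(w)$. The matrix $X=X(w)$ is defined by
\[
HX=B\Sigma\quad\text{(Option I)},\qquad HX+XH=B\Sigma\quad\text{(Option II)}.
\]
The \emph{drift} is the vector $\phi(w)\in\R^n$ with entries $\phi(w)_i=\langle A_i,X(w)\rangle$.
\end{definition}

\begin{theorem}[Slow dynamics]
\label{thm:slow}
Let $\lambda^k=\sum_{j<k}\eta_jv^j$. There are $\bar r,C>0$ such that, if $r\le\bar r$, almost every successful run satisfies
\[
z^l-z^k=\Gamma(\lambda^l-\lambda^k)+\sum_{j=k}^{l-1}\gamma_j\phi(w^j)+\varepsilon_{k,l},
\qquad
\limsup_{k\to\infty}\,\sup_{l>k}\frac{\|\varepsilon_{k,l}\|}{1+s_l-s_k}\le Cr .
\]
\end{theorem}

When $r=0$, this is the integrated form of the mirror flow $\dot w=P(w)(\phi(w)+\Gamma\dot\lambda)$ in the time $s_k$, where $\dot\lambda$ is the multiplier of the constraint $g(w)=0$.
In general $\phi$ is not a gradient, but it always has a sign in one direction.

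\begin{proposition}
\label{prop:sign}
For both options, $\langle B,X(w)\rangle>0$ for all $w\in\W$.
\end{proposition}

\subsection{When do the weights collapse?}
By general position, any $D+1$ samples carry coefficients $\beta_i$ such that
\begin{equation}
\label{eq:beta}
\sum_i\beta_i=0,\qquad\sum_i\beta_ig_i=0,\qquad\sum_i\beta_iA_i=B .
\end{equation}
The quantity $\sum_i\beta_i\log w_i$ depends neither on the normalization of the weights nor on $\lambda$.
Along the slow flow it grows at the positive rate $\langle B,X(w)\rangle$, so the smallest of these $D+1$ weights must vanish.
This leads to a sharp threshold.

\begin{theorem}[Collapse threshold]
\label{thm:threshold}
There are $\bar r,c,C>0$ such that, if $r\le\bar r$, almost every successful run behaves as follows.
\begin{enumerate}
\item[(i)] If $\sum_k\eta_k\rho_k<\infty$, then $w^k$ converges to a point of $\W$ whose entries are all positive.
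\item[(ii)] If $\sum_k\eta_k\rho_k=\infty$ and $n>D$, then for all large $k$,
\[
e^{-Cs_k}\le w^k_{(n)}\le w^k_{(D+1)}\le e^{-cs_k}.
\]
\end{enumerate}
For Option I, the upper bound in (ii) holds for every $r$, with $c$ depending on $r$.
\end{theorem}

The exponents $(a,b)=(1/2,1/2)$ of SOBA~\cite{soba}, and the exponents $(2/5,3/5)$ used in~\cite{hong} for weakly convex problems, both satisfy $a+b=1$.
They give a collapse at a polynomial rate.
Schedules with $a+b<1$ give the rate $\exp(-\Theta(k^{1-a-b}))$.
For quadratic losses, the same argument handles constant steps, with no assumption on the ratio, on the sampling or on the success of the run.

\begin{proposition}
\label{prop:constant}
Let the $\ell_i$ and $F$ be quadratic and $n>D$.
Run Option I with $\chi^k=0$, constant steps $\eta>0$ and $0<\rho\le1/\max_i\|A_i\|$, and $\theta^{k+1}=\theta^k-\rho\nabla\ell_{i_k}(\theta^k)$.
For every sequence of indices $(i_k)$ and every $k\ge1$,
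\[
w^k_{(D+1)}\le C\exp\big(-c\,\eta\rho^2(k-1)\big),
\]
where $c$ and $C$ depend only on the losses and on $w^0$.
\end{proposition}

\subsection{Which samples survive?}
In experimental design~\cite{pukelsheim}, one chooses weights that make the information matrix $H(w)$ large.
An I-optimal design minimizes the average prediction variance $\tr(BH(w)^{-1})$, and a D-optimal design maximizes $\det H(w)$.
The algorithm solves problems of this kind over $\W$, although none of them appears in~\eqref{eq:bilevel}.

\begin{theorem}[Optimal design]
\label{thm:design}
Let $a<b$ and $a+b\le1$. For both options, almost every successful run satisfies the following.
\begin{enumerate}
\item[(i)] Each limit point $\bar w$ of $(w^k)$ maximizes $\langle\bar X,H(w)\rangle$ over $\W$, for some $\bar X$ in the convex hull of $X(\W)$. In particular $\langle B,\bar X\rangle>0$. If $w^k$ converges, one can take $\bar X=X(\bar w)$.
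\item[(ii)] If $N(w)=\sigma^2I_p$ on $\W$, then $w^k\to w^\star=\arg\min_{w\in\W}\tr(BH(w)^{-1})$.
\item[(iii)] If $N(w)=\sigma^2H(w)$ on $\W$ and $B=I_p$, then $w^k\to w^\star=\arg\max_{w\in\W}\det H(w)$.
\end{enumerate}
In (ii) and (iii), $w^\star$ is unique and has between $p+1$ and $D$ non-zero entries.
\end{theorem}

Case (ii) is isotropic noise.
Case (iii) is the usual model of label noise~\cite{blanc,li}, and it is exact for plain SGD on least squares when all residuals at $\hat\theta$ have magnitude $\sigma$.
The limit does not depend on the initialization, the step sizes or the noise level $\sigma>0$.
The theorem does not require $n>D$.

\section{Two case studies}
\label{sec:cases}

\subsection{Linear regression in high dimension}
The bound $D$ says nothing when $n\le p^2/2$. We now show that the collapse starts well before that.
Let $x_1,\dots,x_n\sim\mathcal{N}(0,I_p)$ and uniform signs $\epsilon_1,\dots,\epsilon_n$ be independent, and let
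\[
y_i=\langle x_i,\hat\theta\rangle+\sigma\epsilon_i,\qquad \ell_i(\theta)=\tfrac12(\langle x_i,\theta\rangle-y_i)^2,\qquad F(\theta)=\tfrac12\|\theta-\hat\theta\|^2 .
\]
Up to a constant, $F$ is the population loss of the training distribution, so every sample is clean.
With plain SGD we are in case (iii) of Theorem~\ref{thm:design}.
Following~\cite{ivanova}, we measure sparsity by entropy, through the effective sample size $n_{\rm eff}(w)=\exp(-\sum_iw_i\log w_i)$.

\begin{theorem}[The $p^{3/2}$ law]
\label{thm:gauss}
Fix $\kappa\ge2$ and let $p\log p\le n\le p^\kappa$.
With probability tending to $1$ over the data as $p\to\infty$, Assumptions~\ref{ass:convex} and~\ref{ass:generic} hold, and the D-optimal design $w^\star$ on $\W$ satisfies
\[
c\,\frac{\min(n,p^{3/2})}{\log^{3/2}p}\le n_{\rm eff}(w^\star)\le\min\big(n,\;Cp^{3/2}\log^2p\big),
\]
where $c,C$ depend only on $\kappa$.
If moreover $n\ge p^{3/2}\log p$ and $w^0$ is uniform, then:
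\begin{enumerate}
\item[(i)] the exact bilevel flow satisfies $\theta^*(w(t))\to\hat\theta$ and $\sup_t\|w(t)-w^0\|_1\le C\sqrt{p/n}$;
\item[(ii)] for Algorithm~\ref{alg} with plain SGD, $a<b$ and $a+b\le1$, the probability that $w^k\to w^\star$ goes to $1$ as $\rho_0$ and $\eta_0/\rho_0$ go to $0$.
\end{enumerate}
\end{theorem}

The exact method finds that there is nothing to reweight.
The stochastic method ends up with about $p^{3/2}$ samples, however small its steps are.
The exponent comes from a trade-off.
Keeping only the $s$ samples of largest norm increases $\log\det H$ by about $\sqrt p$ through the trace of $H$, and decreases it by about $p^2/s$ through the spread of its eigenvalues.

\subsection{Centering the hypergradient}
The drift arises because $\nabla F(\theta)$ also responds to the lag between $\theta$ and $\theta^*(w)$.
One can compensate by replacing $\nabla F$ with $\nabla F-\nabla G$, which changes nothing at $\theta=\theta^*(w)$.
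The weight update then matches gradients, as in~\cite{gradmatch}, and the classical analysis of exponentiated gradient~\cite{kivinen} applies.

\begin{proposition}
\label{prop:center}
Assume that $F=G(\cdot,w^\circ)$ for some $w^\circ\in\Delta_n$.
Let $(\theta^k)$ be any sequence and $H_k=\nabla^2G(\theta^k,w^k)$. Update the weights as in Algorithm~\ref{alg}, with $\chi^k=0$ and
\[
v^k=H_k^{-1}\big(\nabla F(\theta^k)-\nabla G(\theta^k,w^k)\big).
\]
If $\eta_k\max_i\langle\nabla\ell_i(\theta^k),H_k^{-1}\nabla\ell_i(\theta^k)\rangle\le1$ for all $k$, then
\[
\KL(w^\circ\|w^{k+1})\le\KL(w^\circ\|w^k)-\tfrac{\eta_k}2\langle v^k,H_kv^k\rangle .
\]
In particular, if $w^0$ is uniform and $w^\circ$ is uniform on a set $S$, the weights in $S$ stay bounded away from $0$ and their sum stays at least $|S|/n$.
\end{proposition}

The choice $\theta^k=\theta^*(w^k)$ gives exact bilevel mirror descent, which therefore does not collapse in this setting.

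\section*{Discussion \& Conclusion}
We have shown that separating the time scales does not protect warm-started reweighting from sparsity.
With stochastic gradients, the collapse is governed by $\sum_k\eta_k\rho_k$, and the surviving samples solve a design problem.
This is compatible with the convergence theory of single-loop methods~\cite{hong,soba,zhou26}, which controls $h$ or its gradient.
Neither quantity distinguishes between the points of $\W$.
For the same reason, the collapse does not change the limit of the fitted model.
It matters when the weights are themselves the output, as in data cleaning.

The idea that noise creates a drift along a manifold of solutions is due to Blanc et al.~\cite{blanc}, and was developed by Li, Wang and Arora~\cite{li} for single-level SGD.
There, label noise favors flat minima.
Here it favors high curvature, the underlying dynamics is not a gradient flow, and the limit lies on the boundary of the solution set when $n>D$.
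Lyapunov equations for two-time-scale fluctuations around an isolated solution go back to~\cite{konda}; see~\cite{han} for the nonlinear case.
Our averaging proof uses perturbed test functions~\cite{kushner}.
Vicol et al.~\cite{vicol} study implicit biases of bilevel methods that come from warm starts and hypergradient approximations, rather than from noise.
Design criteria appear in~\cite{borsos,marques} through the choice of the outer objective, whereas here they are selected by the algorithm.

Our results have limits.
The statements on the dynamics are mostly asymptotic, with constants that depend on the data, and we do not claim that this mechanism is the one at work in the experiments of~\cite{ivanova}.
For a general noise covariance, we prove collapse and describe the limit points, but we do not prove that the weights converge.
Option II with a large ratio, and non-convex losses, also remain open.

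\appendix

\section{Proofs}
\label{app:proofs}
We write $\Delta q=q_{k+1}-q_k$ for increments, and drop the index $k$ when it is clear.
Let $\Lambda(w)=\Gamma^TP(w)\Gamma$, the covariance of the $g_i$ under $w$.
Uniformly over the simplex, and for any fixed $w'\in\Delta_n$, we have
\begin{equation}
\label{eq:mirror}
\begin{aligned}
\Delta w&=P(w)\Delta z+O(\|\Delta z\|^2),\\
\Delta\KL(w'\|w)&=\log\langle w,e^{\Delta z}\rangle-\langle w',\Delta z\rangle\le\langle w-w',\Delta z\rangle+\tfrac12\|\Delta z\|_\infty^2 .
\end{aligned}
\end{equation}
The inequality is Hoeffding's lemma.

\subsection{Three lemmas}

\begin{lemma}
\label{lem:geometry}
\begin{enumerate}
\item[(a)] There is a compact neighborhood $\mathcal{V}$ of $\W$ in $\Delta_n$ on which $G(\cdot,w)$ is uniformly strongly convex and $\Lambda(w)\succeq cI_p$.
\item[(b)] If $w=\softmax(\Gamma\lambda+q)$ and $\|g(w)\|$ is small enough, then $\|\lambda\|\le C(1+\|q\|)$.
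\item[(c)] Each set $S$ of $D+1$ indices supports a vector $\beta$ satisfying~\eqref{eq:beta}. If $w=\softmax(z)$, then $\min_{i\in S}w_i\le\exp(-\langle\beta,z\rangle/\|\beta\|_1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $w^\circ\in\W$. Its support has more than $p$ elements, so the corresponding $g_i$ span $\R^p$ and $\Lambda(w^\circ)=\sum_iw_i^\circ g_ig_i^T\succ0$.
Near $w^\circ$ we have $w\ge w^\circ/2$, so $G(\cdot,w)-G(\cdot,w^\circ)/2$ is convex.
We conclude by compactness of $\W$.

(b) If $\langle g_i,\lambda\rangle\le0$ for all $i$, then $g(w^\circ)=0$ forces equality on the support of $w^\circ$, and $\lambda=0$.
By compactness of the sphere, $\max_i\langle g_i,\lambda\rangle\ge c\|\lambda\|$ for all $\lambda$.
Since the entropy is at most $\log n$, any $w=\softmax(z)$ satisfies
\begin{equation}
\label{eq:softmax}
\langle w,z\rangle\ge\max_iz_i-\log n .
\end{equation}
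Hence $\langle g(w),\lambda\rangle\ge c\|\lambda\|-2\|q\|-\log n$, which gives the claim when $\|g(w)\|\le c/2$.

(c) The differences of $D+1$ affinely independent pairs span the whole space, which contains $(0,B)$. This gives $\beta$.
As $\sum_i\beta_i=0$, we have $\langle\beta,z\rangle=\langle\beta,\log w\rangle\le\|\beta\|_1\max_{i\in S}\log(1/w_i)$.
\end{proof}

\begin{lemma}
\label{lem:martingale}
Let $(m_j)$ be martingale differences with $|m_j|\le b_j$, where $b_j$ is known before $m_j$ is drawn. Let $(\alpha_j)$ be positive, deterministic and non-increasing. For all $k$ and $\epsilon>0$,
\[
\mathbb{P}\Big(\exists\, l>k:\ \Big|\sum_{j=k}^{l-1}\alpha_jm_j\Big|\ge\epsilon\Big(1+\sum_{j=k}^{l-1}\alpha_jb_j^2\Big)\Big)\le2e^{-2\epsilon^2/\alpha_k}.
\]
\end{lemma}
\begin{proof}
Let $t=2\epsilon/\alpha_k$, so that $t^2\alpha_j^2/2\le t\epsilon\alpha_j$ for $j\ge k$.
By Hoeffding's lemma, $\exp(\pm t\sum_j\alpha_jm_j-t\epsilon\sum_j\alpha_jb_j^2)$ is a supermartingale for each sign.
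By Ville's inequality, it reaches $e^{t\epsilon}$ with probability at most $e^{-t\epsilon}$.
\end{proof}

\begin{lemma}
\label{lem:trap}
Let $V_k\ge0$, $\alpha_k\in[0,1]$ and $V_{k+1}\le(1-\alpha_k)V_k+t_k$ for $k_0\le k<l$.
If $\sum_{j=k}^{l-1}t_j\le\epsilon(1+\sum_{j=k}^{l-1}\alpha_j)$ for all these $k$, with $\epsilon\ge0$, then
$V_l\le V_{k_0}\exp(-\sum_{j=k_0}^{l-1}\alpha_j)+2\epsilon$.
\end{lemma}
\begin{proof}
Unrolling the recursion leaves the term $\sum_j\pi_jt_j$, with $\pi_j=\prod_{j<i<l}(1-\alpha_i)$.
We have $\sum_j\pi_j\alpha_j\le1$.
Since $\pi_j$ increases to $1$, summation by parts gives $\sum_j\pi_j(t_j-\epsilon\alpha_j)\le\epsilon$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:success}}
Let $\mathcal{U}=\mathcal{V}\cup\{w:\KL(w^\circ\|w)\le K\}$.
This set is compact, and $G(\cdot,w)$ is uniformly strongly convex on it.
In case (i), this is because a bounded divergence implies $w\ge cw^\circ$.
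Hence $\theta^*$, $v^*$ and $\nabla h$ are Lipschitz near $\mathcal{U}$. Define
\[
Y=\|\theta-\theta^*(w)\|^2+\omega\|v-v^*(w)\|^2,\quad Z=h(w)-F(\hat\theta),\quad V=\KL(w^\circ\|w).
\]
We take $\omega=0$ for Option I, and a small $\omega\in(0,1]$ for Option II.
In case (i), we stop the process when $w^k\notin\mathcal{U}$ or $Y_k>Y_0+1$.
In both cases the iterates then lie in a fixed compact set, and the bound on $\theta$ does not depend on $\omega$.
On this set, $\|v-v^*\|\le C\sqrt Y$, and $Z$, $\|\theta^*-\hat\theta\|^2$ and $\|v^*\|^2$ are comparable. In particular, $\|\Delta w\|\le C\eta\sqrt{Y+Z}$.

Choose $Z_*>0$ such that the set $\{w\in\mathcal{U}:Z\le Z_*\}$ lies in the interior of $\mathcal{V}$, and such that on this set the covariance of the $\nabla\ell_i(\theta^*(w))$ under $w$ is uniformly positive definite.
For small steps and $r_k\le1$, there are bounded martingale differences $m,m',m''$ such that
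\begin{align}
\Delta Y&\le-c\rho Y+C\eta(Y+Z)+C\rho^2+\rho m,\label{eq:Y}\\
\Delta V&\le-c\eta Z+C\eta Y+C\eta^2+\eta m'&&\text{if }V\le K,\label{eq:V}\\
\Delta Z&\le-c\eta Z+C\eta Y+C\eta^2+\eta m''&&\text{if }Z\le Z_*.\label{eq:Z}
\end{align}
For~\eqref{eq:Y}, expand the squares, and use strong convexity and
\[
\nabla^2G\,v-\nabla F=\nabla^2G\,(v-v^*)+O(\|\theta-\theta^*\|).
\]
The resulting cross term is absorbed when $\omega$ is small.
For~\eqref{eq:V}, use~\eqref{eq:mirror}, \eqref{eq:coherence} and
\[
\langle w-w^\circ,\psi\rangle=\langle\nabla G(\theta,w)-\nabla G(\theta,w^\circ),v\rangle=-\langle\nabla h,w-w^\circ\rangle+O(Y+\sqrt{YZ}).
\]
For~\eqref{eq:Z}, use $\psi=-\nabla h+O(\sqrt Y)$, $\|\nabla h\|\le C\sqrt Z$ and $\langle\nabla h,P(w)\nabla h\rangle\ge c\|v^*\|^2$.

Fix $\epsilon>0$ and $k_0$.
By Lemma~\ref{lem:martingale}, the following holds outside an event of probability at most $C\sum_{k\ge k_0}e^{-c\epsilon^2/\rho_k}$.
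Over any interval of indices after $k_0$, the sum of $\rho m$ is at most $\epsilon(1+\sum\rho)$, and the sums of $\eta m'$ and $\eta m''$ are at most $\epsilon(1+\sum\eta)$.
In case (i) we take $k_0=0$, and the exceptional probability goes to $0$ with $\rho_0$.
In case (ii), by the Borel--Cantelli lemma, the bounds hold almost surely for all large $k_0$.
In both cases, we can make $\epsilon'=\epsilon+\rho_{k_0}+r_{k_0}$ as small as we need.

Lemma~\ref{lem:trap} and~\eqref{eq:Y} give $Y_l\le Y_{k_0}\exp(-c\sum_{j=k_0}^{l-1}\rho_j)+C\epsilon'$.
The sum of $\eta Y$ over any interval is therefore at most $C\epsilon'(1+\sum\eta)$.
Up to the first time at which $Z\le Z_*/2$, inequality~\eqref{eq:V} gives, by induction,
\[
V_l\le V_{k_0}+C\epsilon'-(cZ_*/2-C\epsilon')\sum_{j=k_0}^{l-1}\eta_j<K .
\]
This time is finite, since $V\ge0$ and $\sum_j\eta_j=\infty$.
From then on, Lemma~\ref{lem:trap} and~\eqref{eq:Z} give $w^l\in\mathcal{V}$ and $Z_l\le Z_*/2+C\epsilon'\le Z_*$, again by induction.
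So the process is never stopped.

Finally, let $\bar Y$ and $\bar Z$ be the upper limits of $Y$ and $Z$.
Apply Lemma~\ref{lem:trap} to~\eqref{eq:Y} and~\eqref{eq:Z} once more, with $k_0\to\infty$ and $\epsilon\to0$, as the Borel--Cantelli lemma allows.
We get $\bar Y\le Cr(\bar Y+\bar Z)$ and $\bar Z\le C\bar Y$.
For small $r$ this forces $\bar Y=\bar Z=0$, and the run is successful. \qed

\subsection{Proof of Proposition~\ref{prop:sign}}
The matrix $\Sigma=\int_0^\infty e^{-tH}Ne^{-tH}dt$ is positive semi-definite and non-zero.
For Option I, $\langle B,X\rangle=\tr(BH^{-1}B\Sigma)>0$.
For Option II, let $\Pi\succeq0$ solve $\mathcal{H}\Pi+\Pi\mathcal{H}^T=\mathrm{diag}(N,0)$, where
\begin{equation}
\label{eq:block}
\mathcal{H}=\begin{bmatrix}H&0\\-B&H\end{bmatrix},\qquad\text{so that}\qquad\Pi=\begin{bmatrix}\Sigma&X^T\\X&Y\end{bmatrix}
\end{equation}
for some $Y\succeq0$.
The trace of the lower right block of the equation gives $\langle B,X\rangle=\tr(HY)\ge0$.
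If it were zero, we would have $Y=0$, then $X=0$ because $\Pi\succeq0$, and finally $B\Sigma=0$. This is impossible. \qed

\subsection{Proof of Proposition~\ref{prop:constant}}
Let $\beta$ be as in Lemma~\ref{lem:geometry}(c). The losses are quadratic, so $\sum_i\beta_i\nabla\ell_i=\nabla F$ everywhere.
With $u^k=\theta^k-\hat\theta$, we get
\[
\langle\beta,\Delta z\rangle=\eta\langle Bu^k,H(w^k)^{-1}Bu^k\rangle\ge c\eta\|u^k\|^2 .
\]
Next, $u^{k+1}=(I_p-\rho A_{i_k})u^k-\rho g_{i_k}$ gives $\|u^{k+1}\|+\|u^k\|\ge\rho\min_i\|g_i\|>0$.
Hence $\langle\beta,z^k-z^0\rangle\ge c\eta\rho^2(k-1)$.
There are finitely many sets $S$, so we can apply Lemma~\ref{lem:geometry}(c) to the indices of the $D+1$ largest weights. \qed

\subsection{Proof of Proposition~\ref{prop:center}}
We have $\langle w-w^\circ,\psi\rangle=\langle\nabla G-\nabla F,v\rangle=-\langle v,H_kv\rangle$.
The Cauchy--Schwarz inequality gives $\eta\|\psi\|_\infty^2\le\langle v,H_kv\rangle$, and the decrease follows from~\eqref{eq:mirror}.
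In the last statement, the divergence stays at most $\log(n/|S|)$. This bounds each weight in $S$ from below.
Moreover, $\KL(w^\circ\|w)\ge-\log\sum_{i\in S}w_i$ by Jensen's inequality. \qed

\subsection{Proof of Theorem~\ref{thm:slow}}
Let $u=\theta-\hat\theta$ and
\[
\delta_k=\|u^k\|+\|v^k\|+\|g(w^k)\|,\qquad\tau_k=\eta_k(\delta_k^2+\rho_k).
\]
On a successful run, $\delta_k\to0$.
All estimates below are made where $\delta_k\le1$ and $w^k\in\mathcal{V}$.
We multiply each martingale difference by the indicator of this condition, which changes only finitely many terms on a successful run.

\paragraph{Step 1: negligible terms.}
For a sequence $(t_k)$, define the seminorm
\[
\sn{t}=\limsup_{k\to\infty}\,\sup_{l>k}\frac{|\sum_{j=k}^{l-1}t_j|}{1+\sum_{j=k}^{l-1}\tau_j}.
\]
The following rules hold for any value of $r$.
\begin{enumerate}
\item[(R1)] If $|t_k|\le c_k\tau_k$, then $\sn{t}\le\limsup_kc_k$.
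\item[(R2)] If $q_k\to0$, then $\sn{\Delta q}=\sn{r_k\Delta q}=0$.
\item[(R3)] If the $m_k$ are martingale differences with $|m_k|\le C(\delta_k+\rho_k)$, then $\sn{\eta m}=0$ almost surely.
\end{enumerate}
Rule (R1) is immediate. Rule (R2) follows by summation by parts, since $r_k$ is non-increasing.
Rule (R3) follows from Lemma~\ref{lem:martingale} and the Borel--Cantelli lemma, since $\eta(\delta+\rho)^2\le C\tau$ and $\sum_ke^{-2\epsilon^2/\eta_k}<\infty$ for all $\epsilon>0$.
In the rest of this proof, $r\le1$ and the constants do not depend on $r$.

\paragraph{Step 2: fast and slow variables.}
Write $H=H(w)$ and $\Lambda=\Lambda(w)$, and let
\[
d=-H^{-1}g(w),\qquad e=u-d,\qquad f=v-H^{-1}Bd .
\]
For Option I, set $y=e$, $\nu=\xi$, $\mathcal{H}=H$, $E=I_p$ and $R=H^{-1}B$.
For Option II, set $y=(e,f)$, $\nu=(\xi,\zeta)$, $E=[I_p\ \,0]$ and $R=[0\ \,I_p]$, and take $\mathcal{H}$ as in~\eqref{eq:block}.
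In both cases, the eigenvalues of $\mathcal{H}$ are those of $H$, the quantities $\delta$ and $\|y\|+\|d\|$ are comparable, and
\begin{equation}
\label{eq:uv}
u=Ey+d,\qquad v=Ry+H^{-1}Bd+O(\delta^2).
\end{equation}
Taylor's formula gives $\nabla G=He+O(\delta^2)$, $\nabla^2G\,v-\nabla F=Hf-Be+O(\delta^2)$ and
\begin{equation}
\label{eq:psi}
\psi_i=\langle g_i,v\rangle+\langle u,A_iv\rangle+O(\delta^3).
\end{equation}
Together with~\eqref{eq:mirror}, these expansions give $\Delta w=O(\eta\delta)$ and
\begin{align}
\Delta y&=-\rho(\mathcal{H}y+\nu)+O\big(\rho\delta(\delta+r_k)\big),\label{eq:dy}\\
\Delta d&=-\eta H^{-1}\Lambda(Ry+H^{-1}Bd)-\eta H^{-1}\Gamma^TP(w)\chi+O(\eta\delta^2).\label{eq:dd}
\end{align}

\paragraph{Step 3: three test functions.}
Let $M(w)$ and $T(w)$ be $C^1$ matrix functions, with $M$ symmetric.
Let $\mathcal{N}_k=\mathbb{E}_k[\nu\nu^T]$, and define $Q(w)$ and $\Pi_k$ by
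\[
\mathcal{H}^TQ+Q\mathcal{H}=M,\qquad\mathcal{H}\Pi_k+\Pi_k\mathcal{H}^T=\mathcal{N}_k .
\]
Then $Q$ is $C^1$, $\Pi_k$ is bounded, and $\tr(Q\mathcal{N}_k)=\tr(M\Pi_k)$.
By~\eqref{eq:dy} and $\Delta w=O(\eta\delta)$,
\[
r_k\Delta(y^TQy)=-\eta\,y^TMy+\gamma\tr(M\Pi_k)+\eta m+O\big((\delta+r_k)\tau\big),
\]
where $m=-2y^TQ\nu+\rho\,(\nu^TQ\nu-\tr(Q\mathcal{N}_k))$ is a martingale difference of size $O(\delta+\rho)$. The three rules give
\begin{equation}
\label{eq:yy}
\sn{\eta\,y^TMy-\gamma\tr(M\Pi_k)}\le Cr .
\end{equation}
In the same way, since $\Delta d=O(\eta\delta)$,
\[
r_k\Delta(d^TT\mathcal{H}^{-1}y)=-\eta\,d^TTy-\eta\,d^TT\mathcal{H}^{-1}\nu+O\big((\delta+r_k)\tau\big),
\]
and therefore
\begin{equation}
\label{eq:dycross}
\sn{\eta\,d^TTy}\le Cr .
\end{equation}
Finally, \eqref{eq:dd} gives
\[
\tfrac12\Delta(d^TBd)=-\eta\,d^TBH^{-1}\Lambda H^{-1}Bd-\eta\,d^TBH^{-1}\Lambda Ry+\eta m'+O\big((\delta+\eta)\tau\big),
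\]
where $m'$ is a martingale difference of size $O(\delta^2)$.
The second term is covered by~\eqref{eq:dycross}, and the matrix in the first term is uniformly positive definite by Lemma~\ref{lem:geometry}(a).
The seminorm is monotone on non-negative sequences, so
\begin{equation}
\label{eq:dsq}
\sn{\eta\|d\|^2}\le Cr .
\end{equation}

\paragraph{Step 4: comparing the two clocks.}
We have $\tau\le C(\eta\|y\|^2+\eta\|d\|^2+\gamma)$.
Using~\eqref{eq:dsq}, and~\eqref{eq:yy} with $M$ the identity, we get, uniformly in $l>k$,
\[
\sum_{j=k}^{l-1}\tau_j\le C(s_l-s_k)+(Cr+o(1))\Big(1+\sum_{j=k}^{l-1}\tau_j\Big)\qquad\text{as }k\to\infty .
\]
Choose $\bar r$ such that $C\bar r<1/2$. Then, for all large $k$ and all $l>k$,
\begin{equation}
\label{eq:clocks}
1+\sum_{j=k}^{l-1}\tau_j\le C(1+s_l-s_k).
\end{equation}

\paragraph{Step 5: the drift.}
By Assumption~\ref{ass:noise}, $R\Pi_kE^T=X(w^k)+O(\delta_k)$.
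For Option II, this uses that $\mathcal{H}$ is block triangular, so that the covariance of $\zeta$ only affects the lower right block of $\Pi_k$.

Let $A(w)$ be a symmetric $C^1$ matrix function.
By~\eqref{eq:uv}, $\langle u,Av\rangle$ is the sum of $y^TE^TARy$, a term of the form $d^TTy$, and $O(\|d\|^2+\delta^3)$.
The product $\langle g(w),v\rangle=-\langle Hd,v\rangle$ only has terms of the last two kinds.
Hence~\eqref{eq:yy}, \eqref{eq:dycross} and~\eqref{eq:dsq} give
\begin{equation}
\label{eq:key}
\sn{\eta\langle u,A(w)v\rangle-\gamma\langle A(w),X(w)\rangle}\le Cr,\qquad\sn{\eta\langle g(w),v\rangle}\le Cr .
\end{equation}
Take $A=A_i$. By~\eqref{eq:psi}, and (R3) applied to $\chi_i$,
\[
\sn{\Delta z_i-\eta\langle g_i,v\rangle-\gamma\,\phi(w)_i}\le Cr .
\]
Together with~\eqref{eq:clocks}, this is the statement of the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}
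We keep the notation of the previous proof, and let $q^k=z^k-\Gamma\lambda^k$.

\paragraph{Dense weights.}
If $s_k$ is bounded, then $\sum_k\tau_k<\infty$ by~\eqref{eq:clocks}.
We have $\Delta q=\eta\chi+O(\tau)$, so (R3) shows that $q^k$ converges to some $q^\infty$.
By Lemma~\ref{lem:geometry}(b), $\lambda^k$ is bounded.
Since $g(w^k)\to0$, each of its limit points is a critical point of the convex function $\lambda\mapsto\log\sum_i\exp(\langle g_i,\lambda\rangle+q_i^\infty)$.
The Hessian at such a point is $\Lambda(w)\succ0$ for some $w\in\W$, so there is only one critical point.
Hence $z^k$ converges, which proves (i).

\paragraph{Collapse for a small ratio.}
Let $s_k\to\infty$, and let $\beta$ satisfy~\eqref{eq:beta}.
Then $\Gamma^T\beta=0$ and $\langle\beta,\phi(w)\rangle=\langle B,X(w)\rangle$, which is at least some $c>0$ near $\W$ by Proposition~\ref{prop:sign}.
Theorem~\ref{thm:slow} gives $\liminf_k\langle\beta,z^k\rangle/s_k\ge c-Cr$.
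After reducing $\bar r$, this is at least $c/2$ for each of the finitely many sets $S$.
Lemma~\ref{lem:geometry}(c), applied to the indices of the $D+1$ largest weights, gives the upper bound in (ii).

Theorem~\ref{thm:slow} also gives $\|q^k\|\le Cs_k$ for large $k$. By Lemma~\ref{lem:geometry}(b),
\begin{equation}
\label{eq:lambda}
\|\lambda^k\|\le Cs_k\quad\text{for large }k .
\end{equation}
Thus $\|z^k\|\le Cs_k$, which gives the lower bound. Note that~\eqref{eq:lambda} does not use $n>D$.

\paragraph{Collapse for Option I at any ratio.}
The constants may now depend on $r$. Write $g=g(w^k)$.
In Option I we have $v=H^{-1}Bu+O(\|u\|^2)$, so that $\Delta g=O(\eta\|u\|)$. We also have $\Delta u=-\rho(Hu+g+\xi)+O(\rho\delta^2)$.
Up to terms of seminorm zero,
\begin{align*}
r_k\Delta\langle u,g\rangle&=-\eta\|g\|^2-\eta\langle Hu,g\rangle+O(\eta\|u\|^2),\\
r_k\Delta\|u\|^2&=-2\eta\langle u,Hu+g\rangle+\gamma\tr N(w).
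\end{align*}
The left sides have seminorm zero by (R2), and $\tr N\ge c$ near $\W$.
Let $U_k$, $V_k$ and $T_k$ be the partial sums of $\eta\|u\|^2$, $\eta\|g\|^2$ and $\tau$. We have $T_k\ge s_k\to\infty$.
Summing the two identities gives
\[
V_k+s_k\le CU_k+C\sqrt{U_kV_k}+o(T_k),\qquad\text{hence}\qquad V_k+s_k\le CU_k+o(T_k).
\]
Since $T_k\le C(U_k+V_k+s_k)+o(T_k)$, we get $T_k\le CU_k$ for large $k$.
By~\eqref{eq:psi}, $\langle\beta,\Delta z\rangle=\eta\langle Bu,H^{-1}Bu\rangle$ up to terms of seminorm zero.
Therefore $\langle\beta,z^k\rangle\ge cU_k-o(T_k)\ge c's_k$ for large $k$, and we conclude as before. \qed

\subsection{Proof of Theorem~\ref{thm:design}}
Here $r=0$ and $s_k\to\infty$.

\paragraph{Limit points.}
Let $\bar X_k=s_k^{-1}\sum_{j<k}\gamma_jX(w^j)$, omitting the finitely many terms with $w^j\notin\mathcal{V}$.
The limit points of $\bar X_k$ lie in the convex hull of $X(\W)$.
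By Theorem~\ref{thm:slow}, $z_i^k=\langle g_i,\lambda^k\rangle+s_k\langle A_i,\bar X_k\rangle+o(s_k)$.
For $w\in\W$, inequality~\eqref{eq:softmax} gives
\[
-\log n\le\langle w^k-w,z^k\rangle=\langle g(w^k),\lambda^k\rangle+s_k\langle H(w^k)-H(w),\bar X_k\rangle+o(s_k).
\]
The first term on the right is $o(s_k)$ by~\eqref{eq:lambda}.
Dividing by $s_k$ and passing to a subsequence proves (i). If $w^k\to\bar w$, then $\bar X_k\to X(\bar w)$.

\paragraph{The drift is a gradient.}
In case (ii), $\Sigma=\frac{\sigma^2}2H^{-1}$.
The symmetric part of $X$ is $\frac{\sigma^2}2H^{-1}BH^{-1}$ for Option I.
Symmetrizing the equation for $X$ shows that it is half of this for Option II.
In case (iii), $\Sigma=\frac{\sigma^2}2I_p$, and $X$ is $\frac{\sigma^2}2H^{-1}$ or half of this.
So on $\W$, the symmetric part of $X(w)$ is $-\nabla J(H(w))$, where $J(H)$ is a positive multiple of $\tr(BH^{-1})$ or of $-\log\det H$.
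Both functions are strictly convex on positive definite matrices.

\paragraph{Uniqueness.}
All minimizers of $J(H(w))$ over $\W$ share the same matrix $H^\star$.
Let $X^\star=-\nabla J(H^\star)$, which is non-zero.
The minimizers solve the linear program $\max_{w\in\W}\langle X^\star,H(w)\rangle$.
By duality, there are $\lambda\in\R^p$ and $t\in\R$ such that they are all supported on the indices with $\langle g_i,\lambda\rangle+\langle A_i,X^\star\rangle=t$.
The corresponding pairs lie in a hyperplane, so there are at most $D$ of them and they are affinely independent.
The equation $(g(w),H(w))=(0,H^\star)$ then determines a unique minimizer $w^\star$.

\paragraph{Convergence.}
Let $V_k=\KL(w^\star\|w^k)$ and $U(w)=\langle H^\star-H(w),X(w)\rangle$.
By~\eqref{eq:psi},
\[
\langle w-w^\star,\psi\rangle=\langle g(w),v\rangle+\langle u,(H(w)-H^\star)v\rangle+O(\delta^3).
\]
Hence~\eqref{eq:mirror}, \eqref{eq:key} and (R3) give $\Delta V\le-\gamma U(w)+t_k$ with $\sn{t}=0$.
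By convexity, $U(w)\ge J(H(w))-J(H^\star)>0$ for all $w\in\W\setminus\{w^\star\}$.

Fix $\epsilon>0$.
The function $\KL(w^\star\|\cdot)$ is continuous at $w^\star$, the function $U$ is continuous near $\W$, and $\mathrm{dist}(w^k,\W)\to0$.
So there is $c\in(0,\epsilon)$ such that, for large $k$, $V_k\ge\epsilon$ implies $U(w^k)\ge2c$.
If $k$ is large and $V_j\ge\epsilon$ for all $k\le j<l$, then~\eqref{eq:clocks} gives
\[
V_l\le V_k-2c(s_l-s_k)+c(1+s_l-s_k)\le V_k+\epsilon-c(s_l-s_k).
\]
Since $s_l\to\infty$, the sequence $V$ returns below $\epsilon$ infinitely often.
Its increments go to $0$, so each late excursion above $\epsilon$ starts below $2\epsilon$ and stays below $3\epsilon$.
Thus $V_k\to0$, and $w^k\to w^\star$ by Pinsker's inequality. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}
Replacing $x_i$ by $-\epsilon_ix_i$, we may assume that $g_i=\sigma x_i$ and $A_i=x_ix_i^T$, where the $x_i$ are independent standard Gaussian vectors.
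The monomials of degree at most $2$ are linearly independent, so Assumption~\ref{ass:generic} holds almost surely.
Then $H(w)\succ0$ on $\W$, and plain SGD has $N(w)=\sigma^2H(w)$ on $\W$.
Step 1 below shows that $\W$ is non-empty, which completes Assumption~\ref{ass:convex}.

We use four known facts. Each holds with probability tending to $1$, and all constants depend only on $\kappa$.
\begin{enumerate}
\item[(F1)] $\max_i\big|\|x_i\|^2-p\big|\le C\sqrt{p\log p}$.
\item[(F2)] Let $S$ be a set of $s\ge p\log p$ indices, chosen by a given rule from the norms $\|x_i\|$ alone. Then
\begin{gather*}
\Big\|\frac1s\sum_{i\in S}x_ix_i^T-I_p\Big\|^2\le C\Big(\frac ps+\frac{\log p}p\Big),\qquad\Big\|\frac1s\sum_{i\in S}x_i\Big\|^2\le\frac{Cp}s,\\
\inf_{\|\lambda\|=1}\frac1s\sum_{i\in S}|\langle x_i,\lambda\rangle|\ge\frac12 .
\end{gather*}
\item[(F3)] Let $m_1=\lfloor cp/\log p\rfloor$. Every $t\in\R^n$ with at most $m_1$ non-zero entries satisfies $\frac p2\|t\|^2\le\|\sum_it_ix_i\|^2\le2p\|t\|^2$.
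\item[(F4)] Let $m_2=\lfloor cp^2/\log^2p\rfloor$. Every $t\in\R^n$ with at most $m_2$ non-zero entries satisfies $\frac{p^2}2\|t\|^2\le\|\sum_it_i(x_ix_i^T-I_p)\|_F^2\le2p^2\|t\|^2$.
\end{enumerate}
Fact (F1) is the chi-squared tail bound.
For (F2), condition on the norms. The vectors $\sqrt p\,x_i/\|x_i\|$ are then independent, isotropic and sub-Gaussian.
The first two bounds are the usual covariance and mean estimates~\cite[Chapters 3 and 4]{vershynin}, combined with (F1).
In the third, each term has mean at least $\sqrt{2/\pi}-o(1)$, and symmetrization and contraction bound the expected uniform deviation by $C\sqrt{p/s}$.

Facts (F3) and (F4) follow from~\cite[Theorem 3.3]{alpt}.
That result considers $n$ independent centered vectors of $\R^q$ whose marginals have bounded $\psi_\alpha$ norm, with $\alpha\in[1,2]$.
Suppose that their squared norms are all $q(1+o(1))$ with high probability, and let $m\le\min(n,q)$ tend to infinity.
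Then, after division by $\sqrt q$, their restricted isometry constant of order $m$ is with high probability at most
\[
C\sqrt{m/q}\,\log^{1/\alpha}\Big(\frac{en}{m\sqrt{m/q}}\Big)+\frac14 .
\]
We apply it to $x_i$ with $(\alpha,q)=(2,p)$ and, as in~\cite{fengler}, to $x_ix_i^T-I_p$ with $(\alpha,q)=(1,p^2)$.
In the second case, the marginals are controlled by the Hanson--Wright inequality and the norms by (F1).

\paragraph{Step 1: a comparison design.}
Let $\varphi(t)=t-1-\log t$, and let $\Phi(H)\ge0$ be the sum of $\varphi$ over the eigenvalues of $H$. Then
\[
\log\det H(w)=\sum_iw_i(\|x_i\|^2-p)-\Phi(H(w)).
\]
Let $S$ be as in (F2).
By the third bound of (F2), the convex set $\{\frac1s\sum_{i\in S}t_ix_i:\|t\|_\infty\le1\}$ contains the ball of radius $1/2$.
By the second, there is $t$ with $\|t\|_\infty\le C\sqrt{p/s}$ and $\sum_{i\in S}(1+t_i)x_i=0$.
Normalizing gives $w^S\in\W$, supported on $S$, with
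\begin{equation}
\label{eq:wS}
w_i^S=\frac{1+O(\sqrt{p/s})}s\ \ (i\in S),\qquad\|H(w^S)-I_p\|^2\le C\Big(\frac ps+\frac{\log p}p\Big).
\end{equation}
In particular, $\Phi(H(w^S))\le C(p^2/s+\log p)$. With $H^\star=H(w^\star)$, the optimality of $w^\star$ gives
\begin{equation}
\label{eq:compare}
\sum_iw_i^\star(\|x_i\|^2-p)-\Phi(H^\star)\ge\min_{i\in S}(\|x_i\|^2-p)-C\Big(\frac{p^2}s+\log p\Big).
\end{equation}

\paragraph{Step 2: the upper bound.}
Let $\bar s=p^{3/2}\sqrt{\log p}$. Since $n_{\rm eff}\le n$, we may assume that $n\ge10\bar s$.
Let $t_i=(\|x_i\|^2-p)/\sqrt{2p}$, and define $t$ by $\mathbb{P}(\mathcal{N}(0,1)\ge t)=\bar s/n$.
Gaussian tail bounds give $1\le t\le C\sqrt{\log p}$ and $ne^{-t^2/2}\le C\bar st$.
As $t=o(p^{1/6})$, Cram\'er's theorem~\cite[Section XVI.7]{feller} gives $\mathbb{P}(t_i\ge t)=(1+o(1))\bar s/n$.
So with high probability, $S=\{i:t_i\ge t\}$ has at least $\bar s/2$ elements, and~\eqref{eq:compare} gives
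\[
\sum_iw_i^\star t_i\ge t-C/\sqrt{\log p}.
\]
The chi-squared moment generating function gives $\mathbb{E}\,e^{tt_i}=(1+o(1))e^{t^2/2}$.
By Markov's inequality, $\sum_ie^{tt_i}\le ne^{t^2/2}\log p$ with high probability.
Jensen's inequality now yields
\[
n_{\rm eff}(w^\star)\le\exp\Big(-t\sum_iw_i^\star t_i\Big)\sum_ie^{tt_i}\le Cne^{-t^2/2}\log p\le Cp^{3/2}\log^2p .
\]

\paragraph{Step 3: the lower bound.}
Take $S=\{1,\dots,n\}$ in~\eqref{eq:compare}. By (F1),
\[
\Phi(H^\star)\le\mathcal{E}:=C\big(\sqrt{p\log p}+p^2/n\big),\qquad\text{and}\qquad\mathcal{E}\le Cp/\log p .
\]
Split $w^\star=w'+w''$, where $w'$ contains the entries larger than $1/m_1$. There are fewer than $m_1$ of them.
By (F3), the non-zero eigenvalues of $H(w')$ are at least $p/(2m_1)$, which tends to infinity.
We have $H^\star\succeq H(w')$, and $\varphi(t)\ge t/2$ for large $t$. Therefore $\tr H(w')\le2\mathcal{E}$, and by (F1),
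\begin{equation}
\label{eq:heavy}
\|w'\|_1\le4\mathcal{E}/p\le C/\log p .
\end{equation}

Sort the entries of $w''$ in decreasing order and cut them into blocks of size $m_1$.
The largest entry of a block is at most the mean of the previous block, so the largest entries of the blocks sum to at most $2/m_1$.
By (F3), $\|H(w'')\|\le4p/m_1\le C\log p$.

We have $\varphi(t)\ge c\min((t-1)^2,|t-1|)$.
So $H^\star-I_p$ is the sum of a matrix of squared Frobenius norm at most $C\mathcal{E}$ and a matrix of nuclear norm at most $C\mathcal{E}$.
Since $\tr H(w')\le2\mathcal{E}$, the same holds for $M=H(w'')-I_p$.
Taking the inner product of this decomposition with $M$ gives
\[
\|M\|_F^2\le\sqrt{C\mathcal{E}}\,\|M\|_F+C\mathcal{E}\|M\|,\qquad\text{hence}\qquad\|M\|_F^2\le C\mathcal{E}\log p .
\]
By~\eqref{eq:heavy}, the matrix $\sum_iw_i''(x_ix_i^T-I_p)=M+\|w'\|_1I_p$ satisfies the same bound.

Now cut the sorted entries of $w''$ into blocks of size $m_2$.
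The Euclidean norms of all blocks but the first sum to at most $m_2^{-1/2}\le C\log p/p$.
Applying (F4) to each block, the triangle inequality gives
\[
p\|w''\|\le C\sqrt{\mathcal{E}\log p}+C\log p\le C\sqrt{\mathcal{E}\log p}.
\]
By Jensen's inequality, the entropy of $w^\star$ is at least $\|w''\|_1\log(\|w''\|_1/\|w''\|^2)$.
This logarithm is $O(\log p)$, and $\|w''\|_1\ge1-C/\log p$. Hence
\[
n_{\rm eff}(w^\star)\ge\frac c{\|w''\|^2}\ge\frac{cp^2}{\mathcal{E}\log p}\ge c\,\frac{\min(n,p^{3/2})}{\log^{3/2}p}.
\]

\paragraph{Step 4: the dynamics from uniform weights.}
Let $n\ge p^{3/2}\log p$. Let $w^\circ$ be the design~\eqref{eq:wS} for $S=\{1,\dots,n\}$, and let $H^\circ=H(w^\circ)$.
Bounding the divergence by the chi-squared divergence gives $\KL(w^\circ\|w^0)<K:=Cp/n$.
We check~\eqref{eq:coherence}.

Suppose that $\KL(w^\circ\|w)=\sum_iw_i^\circ\varphi(w_i/w_i^\circ)\le K$.
The indices with $w_i>4w_i^\circ$ then carry a total weight of at most $CK$ under $w$, so
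\[
\|H(w)\|\le4\|H^\circ\|+CpK\le C(1+p^2/n).
\]
Moreover, at most $CKn$ indices have $w_i<w_i^\circ/2$.
By (F2), and the Cauchy--Schwarz inequality on these indices, every unit vector $\lambda$ satisfies
\[
\langle\lambda,H(w)\lambda\rangle^{1/2}\ge\sum_iw_i|\langle x_i,\lambda\rangle|\ge\tfrac13\big(\tfrac12-C\sqrt K\big)\ge c .
\]
The condition number of $H=H(w)$ is therefore at most $C(1+p^2/n)$, and
\[
\|H^\circ-I_p\|^2\,\mathrm{cond}(H)\le C\Big(\frac pn+\frac{\log p}p\Big)\Big(1+\frac{p^2}n\Big)\to0 .
\]
With $u=\theta^*(w)-\hat\theta$, we get
\begin{align*}
\langle\nabla h(w),w-w^\circ\rangle=\langle H^\circ u,H^{-1}u\rangle
&\ge\big(1-\|H^\circ-I_p\|\sqrt{\mathrm{cond}(H)}\big)\langle u,H^{-1}u\rangle\\
&\ge\tfrac12\langle u,H^{-1}u\rangle .
\end{align*}
This is~\eqref{eq:coherence}, with a constant that depends on $p$ and $n$.
Statement (ii) follows from Proposition~\ref{prop:success}(i) and Theorem~\ref{thm:design}(iii).

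Along the exact flow, $\frac d{dt}\KL(w^\circ\|w)=-\langle\nabla h(w),w-w^\circ\rangle$.
So the divergence stays below $K$, and $\int_0^\infty\|u\|^2dt<\infty$.
Since $h=\frac12\|u\|^2$ is non-increasing, $u\to0$.
Pinsker's inequality gives $\|w(t)-w^0\|_1\le C\sqrt K$, which proves (i). \qed

\end{document}
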